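# Weak-Noise Per-Sample Capacity of the Zero-Dispersion Fiber-Optical Channel under Decoders Designed for Perturbative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbative models of optical fiber are used both to predict capacity and to design receivers. Keykhosravi, Durisi, and Agrell showed that, with zero dispersion and a sampling receiver, the regular and logarithmic perturbative models have capacity pre-logs 3 and 1, against 1/2 for the nonlinear Schrödinger (NLS) channel that they approximate. Under the same two assumptions, we study what the decoders built on these models can achieve on the NLS channel with the best codebook. Let $\rho$ be the signal-to-noise ratio and $\varepsilon$ the nonlinear phase shift corresponding to the noise power.

*i)* At any fixed launch power, as the noise vanishes, the regular perturbative decoder has capacity $\ln\frac1\varepsilon-\frac13\ln\ln\frac1\varepsilon+O(1)$ nats, so its loss is unbounded.

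*ii)* As $\varepsilon\to0$, we find the capacity of the logarithmic perturbative decoder to within $o(1)$, uniformly in $\rho$. To this accuracy, it equals the Shannon capacity up to $\rho=\varepsilon^{-4/3}$ and then stays at $\ln\frac1\varepsilon+\ln\ln\frac1\varepsilon-1-\frac12\ln3$.

*iii)* Decoders with convex decision regions improve on this by at most $o(1)$, and for every fixed $\varepsilon>0$ their capacity is bounded in $\rho$. This covers every model made of a deterministic distortion and signal-independent Gaussian noise.

## I. Introduction

Coherent fiber-optical receivers are designed from simplified channel models, because the stochastic nonlinear Schrödinger (NLS) equation gives no convenient likelihood. Two questions can be asked of such a model: does it have the right capacity, and does its decoder work on the true channel?

The first question was studied by Keykhosravi, Durisi, and Agrell [1] for zero dispersion and a sampling receiver. They compared the *regular perturbative channel* (RPC) and the *logarithmic perturbative channel* (LPC) with the *memoryless NLS channel* (MNC) of Mecozzi [2]. The RPC and the LPC have pre-logs 3 and 1, whereas the MNC has pre-log 1/2 [3], [4]. Upper bounds on the MNC capacity are given in [1], [5]. Terekhov *et al.* [6] used a path-integral expansion to derive an expression for it at intermediate powers, which grows doubly logarithmically. The authors of [1] warn against drawing design guidelines from perturbative models, and they suggest a power normalization as a possible improvement of the RPC.

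The second question asks for a *mismatch capacity*, the largest rate attainable by any codebook under a prescribed decoding rule [7], [8]. Mismatched decoding is the usual source of achievable rates in fiber optics [9], [10]. These rates often peak and then decay with power. However, they concern particular random-coding ensembles and do not exclude better codes. General upper bounds on mismatch capacity have been developed in [11], [12]. We know of no published converse for the MNC that accounts for the decoder.

This paper makes three contributions. First, we find the capacity of the MNC under the RPC decoder to within a constant, at fixed power and weak noise. Second, we find its capacity under the LPC decoder with an error that vanishes for weak noise, uniformly in the power. Third, we show that the latter is the limit of all decoders with convex decision regions. Hence, no refinement of the deterministic part of a perturbative model can improve on it asymptotically.

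Section II defines the channel and the decoders, and Section III states the results. Section IV illustrates the power scales, and Section V concludes. All proofs are in the appendices.

*Notation.* Logarithms are natural. We identify $\mathbb C^n$ with $\mathbb R^{2n}$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Scalar maps act on vectors entrywise. Differential entropy is denoted by $h$. For a probability measure $W$ and a finite measure $Q$, we write $D(W\|Q)=\int\ln(dW/dQ)\,dW$. The letter $C$ denotes positive constants that may change from line to line.

## II. Channel Models and Decoders

As in [1], let $P$ be the input power, $P_N$ the noise power, and $\eta=\gamma L$ the product of the Kerr coefficient and the fiber length. We measure amplitudes in units of $\sqrt{P_N}$ and set
$$\rho=P/P_N,\qquad \varepsilon=\eta P_N,\qquad \ell=\ln(1/\varepsilon).$$

*Memoryless NLS channel.* With zero dispersion and ideal distributed amplification, a sample of the solution of the NLS equation is distributed as [2], [13, Eq. (36)]
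$$y=(x+B(1))\exp\Big(j\varepsilon\int_0^1|x+B(z)|^2dz\Big).\tag{1}$$
Here, $B$ is a circularly symmetric complex Brownian motion with $\mathrm E|B(z)|^2=z$, drawn independently for each channel use. Transmission always takes place over (1).

A code consists of words $x(1),\dots,x(M)\in\mathbb C^n$ with $\|x(m)\|^2\le n\rho$. The capacity of a class of decoders is the supremum of the rates $n^{-1}\ln M$ attainable with vanishing average error probability. We write $\mathcal C(\rho)$ for the Shannon capacity, which allows all decoders.

*Perturbative decoders.* The RPC and the LPC add $\mathcal{CN}(0,1)$ noise to
$$f_R(x)=x(1+j\varepsilon|x|^2)\qquad\text{and}\qquad f_L(x)=xe^{j\varepsilon|x|^2},$$
respectively. Their maximum-likelihood decoders minimize $\|y-f_R(x(m))\|$ and $\|y-f_L(x(m))\|$ over $m$, with ties counted as errors. We denote the capacities of (1) under these decoders by $\mathcal C_R(\rho)$ and $\mathcal C_L(\rho)$.

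*Convex decoders.* A convex decoder first replaces each $y_i$ by $y_ie^{j\psi(|y_i|)}$, where $\psi$ is any real Borel function. It then outputs $m$ if the resulting vector lies in $\mathcal D_m$, where $\mathcal D_1,\dots,\mathcal D_M$ are any disjoint convex Borel sets. Both $\psi$ and the sets may depend on the code. We denote the capacity of this class by $\mathcal C_{\rm cvx}(\rho)$.

The class contains the maximum-likelihood decoder of every model that adds signal-independent, nondegenerate Gaussian noise to a deterministic function of the codeword. That function may have memory and may be of any perturbation order. The rotation allows for backpropagation and for nonlinear phase-noise compensation [14]. Clearly,
$$\max\{\mathcal C_R,\mathcal C_L\}\le\mathcal C_{\rm cvx}\le\mathcal C.$$

## III. Analytical Results

Theorem 1 treats the RPC decoder. Theorem 2, the main result, treats the LPC decoder and shows that it is asymptotically the best convex decoder. Theorems 3 and 4 compare convex decoders with the optimal one.

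### A. Capacity Analysis of the RPC Decoder

**Theorem 1.** Fix $\nu=\eta P>0$. As $\varepsilon\to0$,
$$\mathcal C_R(\nu/\varepsilon)=\ell-\tfrac13\ln\ell+O(1),$$
where the implied constant may depend on $\nu$. The upper bound also holds if $f_R$ is multiplied by any positive constant.

*Proof:* See Appendix II.

By Theorem 4 below, $\mathcal C(\nu/\varepsilon)=\ell+O(1)$. The loss of the RPC decoder therefore diverges, however small the launch power is.

### B. Capacity Analysis of the LPC Decoder

Define
$$Z(\lambda)=\int_0^\infty\frac{e^{-\lambda\mu}\,d\mu}{\sqrt{1+\mu^2/3}},\qquad \Phi(\nu)=\inf_{\lambda>0}\{\lambda\nu-1+\ln Z(\lambda)\},$$
$$T(\rho)=\ell+\Phi\big(\varepsilon(1+\rho)\big).$$
Apart from the replacement of $\rho$ by $1+\rho$, the function $T$ is the expression of [6].

**Theorem 2.** As $\varepsilon\to0$, uniformly in $\rho>0$, both $\mathcal C_L(\rho)$ and $\mathcal C_{\rm cvx}(\rho)$ equal
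$$T\big(\min\{\rho,\varepsilon^{-4/3}\}\big)+o(1).$$
In particular, uniformly in $\rho\ge\varepsilon^{-4/3}$, both equal $\ell+\ln\ell-1-\frac12\ln3+o(1)$.

*Proof:* See Appendices III and IV.

The exponent $4/3$ has a geometric meaning. For a large input amplitude $r$, the output spreads along an arc of radius $r$ and angular width about $\varepsilon r$. A convex region containing this arc also contains its chord, which lies about $\varepsilon^2r^3$ away. This distance exceeds the radial noise when $r^2>\varepsilon^{-4/3}$.

### C. Comparison with the Optimal Decoder

**Theorem 3.** For every $\varepsilon>0$, $\sup_\rho\mathcal C_{\rm cvx}(\rho)<\infty$.

*Proof:* See Appendix III.

*Pre-log analysis.* The RPC and the LPC predict pre-logs 3 and 1, and the MNC supports 1/2. By Theorem 3, both perturbative decoders attain pre-log 0.

To quantify the loss at finite power, we need a rigorous form of the formula of [6].

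**Theorem 4.** Fix $\kappa\in[4/3,2)$. As $\varepsilon\to0$, we have $\mathcal C(\rho)=T(\rho)+o(1)$ uniformly in $\rho\le\varepsilon^{-\kappa}$. Consequently, $\mathcal C(\rho)-\mathcal C_L(\rho)\to0$ uniformly in $\rho\le\varepsilon^{-4/3}$, whereas
$$\mathcal C(\varepsilon^{-\kappa})-\mathcal C_L(\varepsilon^{-\kappa})\to\ln(3\kappa-3).$$

*Proof:* See Appendices III and IV.

## IV. Numerical Examples

The results involve three power scales. The LPC capacity $\ln(1+\rho)$ ceases to be accurate at $\rho=\varepsilon^{-1}$. The LPC decoder saturates at $\rho=\varepsilon^{-4/3}$. The phase noise covers the whole circle at $\rho=\varepsilon^{-2}$. The corresponding launch powers for two links are as follows.

| Link | $\varepsilon$ | $\rho=\varepsilon^{-1}$ | $\rho=\varepsilon^{-4/3}$ | $\rho=\varepsilon^{-2}$ |
|---|---|---|---|---|
| 5000 km, from [1] | $0.047$ | $-8.0$ dBm | $-3.6$ dBm | $5.2$ dBm |
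| 1000 km, from [6] | $1.5\cdot10^{-4}$ | $0$ dBm | $12.7$ dBm | $38.2$ dBm |

These values indicate scales only, since the theorems do not quantify their error terms at a given $\varepsilon$.

## V. Discussion and Conclusion

The capacity of a model and the quality of its decoder can behave very differently. At $\rho=\varepsilon^{-4/3}$, the LPC overestimates capacity by $(1/3+o(1))\ell$ nats, yet its decoder is still asymptotically optimal. The RPC agrees with the LPC to first order, yet its decoder has an unbounded weak-noise loss at every fixed power.

The results also limit how far the models of [1] can be repaired. Normalizing the average output power of the RPC does not remove the loss in Theorem 1. Any other deterministic correction remains subject to Theorems 2 and 3. Rates that grow without bound require nonconvex decision regions, such as those of intensity detection.

We have kept the assumptions of zero dispersion and per-sample reception, whose physical limitations are discussed in [13]. Dispersive channels remain open, as does the precise behavior of $\mathcal C_R$ when $\eta P$ grows.

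## Appendix I: Preliminaries

### A. The function $\Phi$

For a density $p$ on $[0,\infty)$, let
$$F(p)=h(p)-1-\tfrac12\mathrm E_p\ln(1+\mu^2/3).$$
Let $p_\lambda(\mu)=e^{-\lambda\mu}(1+\mu^2/3)^{-1/2}/Z(\lambda)$. Then
$$F(p)=\lambda\mathrm E_p\mu-1+\ln Z(\lambda)-D(p\|p_\lambda).$$
Hence, $F(p)\le\Phi(\nu)$ whenever $\mathrm E_p\mu\le\nu$, with equality for the $p_\lambda$ of mean $\nu$. The function $\Phi$ is concave and therefore continuous. Taking $\lambda=1/\nu$ gives $\Phi(\nu)\le\ln\nu$, so $T(\rho)\le\ln(1+\rho)$.

Let $p^{\nu}$ be the density proportional to $(1+\mu^2/3)^{-1/2}$ on $[0,\nu]$. As $\nu\to\infty$,
$$\Phi(\nu)=F(p^\nu)+o(1)=\ln(\sqrt3\ln\nu)-1+o(1).\tag{2}$$
The lower bound follows from $F(p^\nu)=\ln\big(\sqrt3\,\mathrm{arsinh}(\nu/\sqrt3)\big)-1$. For the upper bound, take $\lambda=1/(\nu\ln\nu)$ and use $Z(\lambda)=\sqrt3\ln(1/\lambda)+O(1)$ as $\lambda\to0$.

### B. The channel law

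Fix an input $x$, and write $r=|x|$ and $\mu=\varepsilon r^2$. By (1),
$$\mathrm E|y|^2=r^2+1,\qquad \mathrm E|y|^4=r^4+4r^2+2.\tag{3}$$

**Lemma 1.** The output $y$ has a density bounded by $1/\pi$, and $h(y)\ge\ln(\pi e)$.

*Proof:* Starting from $y_0=x$, obtain $y_{k+1}$ by adding independent $\mathcal{CN}(0,1/K)$ noise to $y_k$ and applying the area-preserving map $u\mapsto ue^{j\varepsilon|u|^2/K}$. By circular symmetry, $y_K$ has the law of (1) with a Riemann sum in place of the integral. Thus, $y_K\to y$ in law, with equal second moments.

As in [5], the entropy power inequality gives $h(y_K)\ge\ln(\pi e)$. This passes to the limit because relative entropy with respect to a Gaussian is lower semicontinuous.

Let $A^*$ be the centered disc with the same area as a Borel set $A$. We claim that $\Pr[y_k\in A]\le\Pr[B(k/K)\in A^*]$ for all $A$. This is clear for $k=1$. Let $w^*$ be the symmetric decreasing rearrangement of the density of $y_k$, and let $\phi$ be the noise density. Riesz's inequality [15, Th. 3.7] gives
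$$\Pr[y_{k+1}\in A]\le\int w^*\,(\phi*1_{A^*}).$$
The function $\phi*1_{A^*}$ is a mixture of indicators of centered discs. By the induction hypothesis, the integral does not decrease when $w^*$ is replaced by the density of $B(k/K)$. This proves the claim. In the limit, $\Pr[y\in A]\le\mathrm{area}(A)/\pi$ for all open $A$, and hence for all Borel $A$. ∎

Suppose that a random variable $v$ equals $ye^{j\psi(|y|)}$ outside an event $E$ of probability $1-\beta$. The rotation preserves area, so the density of $v$ given $E^c$ is at most $1/\beta$. Therefore,
$$h(v)\ge(1-\beta)\,h(v\mid E)+\beta\ln\beta.\tag{4}$$

Let $c=f_L(x)$, $\bar B=\int_0^1B$, $B_*=\max_z|B(z)|$, and $s=r+B_*$. After a rotation of $B$, (1) reads
$$y=(c+B(1))e^{j\Lambda},\qquad \Lambda=2\varepsilon\langle c,\bar B\rangle+\varepsilon\int_0^1|B|^2.$$

**Lemma 2.** Let $n(c)=B(1)+2j\varepsilon c\langle c,\bar B\rangle$. Then
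$$|y-c-B(1)|\le2\varepsilon s^2B_*,\tag{5}$$
$$|y-c-n(c)|\le(2\varepsilon^2s^3+3\varepsilon s)B_*^2.\tag{6}$$
The covariance matrix of $n(c)$ has determinant $(1+\mu^2/3)/4$, trace $1+2\mu^2/3$, and eigenvalues at least $1/8$.

*Proof:* We have $|\Lambda|\le2\varepsilon sB_*$, which gives (5). For (6), write
$$y-c-n(c)=c(e^{j\Lambda}-1-j\Lambda)+j\varepsilon c\int_0^1|B|^2+B(1)(e^{j\Lambda}-1).$$
The radial and tangential components of $n(c)$ have variances $1/2$ and $1/2+2\mu^2/3$, and covariance $\mu/2$. Each eigenvalue is at least the determinant divided by the trace. ∎

For the next two lemmas, we may take $c=r$ by circular symmetry. Write
$$B(1)=U+jV,\qquad g=\sqrt{24}\,(\mathrm{Re}\,\bar B-U/2).$$
Then $g$ is standard normal, and Gaussian regression gives
$$B(z)=z(U+jV)+\frac{6z(1-z)}{\sqrt{24}}\,g+B^\circ(z),$$
where $U,V,g,B^\circ$ are independent.

**Lemma 3.** Fix $\delta>0$. As $\varepsilon\to0$, uniformly in $r\le\varepsilon^{-1+\delta}$,
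$$h(y)=\ln(\pi e)+\tfrac12\ln(1+\mu^2/3)+o(1).$$

*Proof:* For $r\le\varepsilon^{-1/4}$, use Lemma 1 together with $h(y)\le\ln(\pi e\,\mathrm E|y-c|^2)$ and (5).

For larger $r$, put $R=|y|$ and
$$\theta=\arg(r+U+jV)+\Lambda-\varepsilon r(R-r),$$
so that $y=Re^{j(\theta+\varepsilon r(R-r))}$. Define
$$\sigma^2=\frac{1+\mu^2/3}{2r^2},\qquad N=\frac1\sigma\Big(\frac Vr+\frac{\varepsilon rg}{\sqrt6}\Big).$$
Then $N$ is standard normal. Let $N'$ be a standard normal linear combination of $V$ and $g$ that is independent of $N$.

Since $\Lambda=\varepsilon r(U+g/\sqrt6)+\varepsilon\int|B|^2$, we have
$$R-r=U+e_1,\qquad \frac\theta\sigma=N+\frac1\sigma\Big(e_2+\varepsilon\int_0^1|B|^2-\varepsilon re_1\Big),\tag{7}$$
where $e_1=R-r-U$ and $e_2=\arg(r+U+jV)-V/r$. The bounds $|e_1|\le C|B(1)|^2/r$ and $|e_2|\le C|B(1)|^2/r^2$ hold everywhere. Since $1/\sigma\le\sqrt2r$, both remainders in (7) are $O(1/r+\varepsilon r)=o(1)$ in $L^2$.

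Reduction modulo $2\pi$ does not increase entropy. The Gaussian maximum-entropy bound therefore gives
$$h(y)\le h(R)+h(\theta)+\mathrm E\ln R\le h(U)+h(N)+\ln(r\sigma)+o(1).\tag{8}$$
The right side is the claimed value.

For the reverse bound, let $E$ be the event that $|U|$, $|N|$, $|N'|$, and $\max|B^\circ|$ are all at most $\ell$. Then $\Pr[E^c]\le Ce^{-\ell^2/C}$. On $E$, the remainders in (7) and their first derivatives in $(U,N)$ are $O(\ell^2(1/r+\varepsilon r))=o(1)$, and $|\theta|<\pi$.

For fixed $(N',B^\circ)$, the map $(U,N)\mapsto y$ is therefore injective on $[-\ell,\ell]^2$, with Jacobian $(1+o(1))r\sigma$. Thus, $h(y\mid E,N',B^\circ)$ equals the right side of (8) up to $o(1)$. This quantity is $O(\ell)$ and is at most $h(y\mid E)$, so (4) completes the proof. ∎

**Lemma 4.** Let $\varepsilon>0$, $r\ge2$, and $\mathcal G=(U,V,B^\circ)$. There is an event $A=A_0\cap\{|g|\le r\}$, with $A_0$ determined by $\mathcal G$, such that $\Pr[A^c]\le Ce^{-r^2/C}$ and the following holds. Given $A$ and $\mathcal G$, the modulus $|y|$ is fixed and at least $r/2$, and the phase of $y$ has a density $p$ with
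$$\Big|p-\frac1{2\pi}\Big|\le\frac{10}{\varepsilon r}.$$

*Proof:* Given $\mathcal G$, we have
$$\Lambda=\text{const}+\varepsilon\Big(\frac{(r+\xi)g}{\sqrt6}+\frac{g^2}{20}\Big),\qquad \xi=\frac U2+\int_0^16z(1-z)\,\mathrm{Re}B^\circ(z)\,dz.$$
Let $A_0=\{|\xi|\le r/2,\ |B(1)|\le r/2\}$. On $A$,
$$\frac{d\Lambda}{dg}=\varepsilon\Big(\frac{r+\xi}{\sqrt6}+\frac g{10}\Big)\ge\frac{\varepsilon r}{10}.$$
The conditional density of $\Lambda$ is thus at most $5/(\varepsilon r)$. Its logarithm, as a function of $g$, has second derivative at most $-1+r^{-2}<0$. Hence, the density is unimodal, and its total variation is at most $10/(\varepsilon r)$. The $2\pi$-periodization of a density differs from $1/(2\pi)$ by at most its total variation. ∎

## Appendix II: Proof of Theorem 1

Let $\chi(\mu)=(1+j\mu)e^{-j\mu}$, so that $f_R(x)=f_L(x)\chi(\varepsilon|x|^2)$. Note that
$$\chi(\mu)=1+\mu^2/2-j\mu^3/3+O(\mu^4).$$

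### A. Lower bound

We use the following theorem of Mendel and Naor [16, Th. 1.1]. For $\zeta\in(0,1)$, every metric space with $M$ points has a subset of at least $M^{1-\zeta}$ points that carries an ultrametric lying between the original metric and $128/\zeta$ times that metric.

We choose the decoder's points $c=f_R(x)$ in the disc $\mathbb D=\{\varepsilon|c|^2\le\ell^{-1/3}\}$. The map $f_R$ is a bijection with $|x|\le|c|$, so the power constraint holds for small $\varepsilon$.

With $t=\varepsilon|c|^2=\mu+\mu^3$, we have
$$f_L(x)-c=c\,\alpha_1(t)+jc\,\alpha_2(t),$$
where $\alpha_1=O(t^2)$ and $\alpha_2=O(t^3)$ are real-valued and analytic near zero. The first term is the gradient of a radial function $H$ whose Hessian is $O(\ell^{-2/3})$ on $\mathbb D$. The second term, denoted by $b(c)$, has Lipschitz constant at most $\varphi=C/\ell$ on $\mathbb D$. For a transmitted word, we therefore have
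$$y=c+\nabla H(c)+b(c)+z.$$
By (5) and Chebyshev's inequality, $\|z\|\le2\sqrt n$ with probability tending to one, uniformly over $c\in\mathbb D^n$.

Take a maximal subset of $\mathbb D^n$ with pairwise distances at least $10\sqrt n$. By comparison of volumes, it has at least $(100e\varepsilon\ell^{1/3})^{-n}$ points. Apply the Mendel–Naor theorem with $\zeta=2048\varphi$, and let $d$ be the ultrametric on the resulting subset.

For each integer $k\ge0$, the condition $d(c,c')\le2^k\sqrt n$ is an equivalence relation. Choose a representative of each class, and write $c^{[k]}$ for the representative of the class of $c$. Only $O(\ell)$ values of $k$ are needed to reach the diameter.

For fixed $\varepsilon$, each of the numbers
$$\sum_iH(c_i)\qquad\text{and}\qquad\langle b(c^{[k]}),c\rangle$$
is $O(n)$. By the pigeonhole principle, we can keep a fraction of the words that is only polynomially small in $n$ and on which each of these numbers varies by at most one. These words form the code.

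Let $c\ne c'$ be codewords and $\Delta=c'-c$. Let $k$ be the least integer with $d(c,c')\le2^k\sqrt n$. Then $c^{[k]}=c'^{[k]}$ and $\|c-c^{[k]}\|\le256\|\Delta\|/\zeta$. Consequently,
$$\langle b(c),\Delta\rangle\le1+\varphi\|c-c^{[k]}\|\,\|\Delta\|\le1+\|\Delta\|^2/8.$$
For small $\varepsilon$, Taylor's theorem gives the same upper bound for $\langle\nabla H(c),\Delta\rangle$. If $\|z\|\le2\sqrt n$, it follows that
$$\|y-c'\|^2-\|y-c\|^2\ge\tfrac12\|\Delta\|^2-4-4\sqrt n\,\|\Delta\|>0.$$
Decoding is then correct. As $n\to\infty$, the rate is at least
$$(1-\zeta)\big(\ell-\tfrac13\ln\ell-\ln(100e)\big)=\ell-\tfrac13\ln\ell-O(1).$$

### B. A volume lemma

The converse uses the fact that a gradient can approximate a field with nonzero curl only on a small set. For exact agreement in fixed dimension, this phenomenon was studied by Balogh [17]. We need an approximate version with controlled dependence on the dimension. For a real $2\times2$ matrix, let $\operatorname{curl}A=A_{21}-A_{12}$.

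**Lemma 5.** Let $k\le n$, let $\Psi:\mathbb R^{2k}\to\mathbb R$ be convex, and let $\Pi$ be a product of $k$ squares of side $a$. Let $A$ be block diagonal with $2\times2$ blocks satisfying $\|A_i\|\le\omega_i$, where $\omega_i\ge1$. For $q\in\mathbb R^{2k}$ and $0<\sigma\le a$, let $S$ be the set of $v\in\Pi$ at which $\Psi$ has a subgradient $p$ with $\|p-Av-q\|\le\sigma\sqrt n$. Then, with an absolute constant $C$,
$$\operatorname{vol}S\le C^n\operatorname{vol}\Pi\,\prod_{i=1}^k(\sigma/a)^{|\operatorname{curl}A_i|/(9\omega_i)}.$$

*Proof:* Subtracting a linear function from $\Psi$, we may assume $q=0$. Stretch the $i$th plane by $\sqrt{2\omega_i}$. This replaces $A_i$ by $A_i/(2\omega_i)$, reduces the error, enlarges the squares, and preserves $\operatorname{vol}S/\operatorname{vol}\Pi$. In the new coordinates, $\|A\|\le1/2$.

Let $\Gamma$ be the gradient of the Moreau envelope $w\mapsto\min_v\{\Psi(v)+\|w-v\|^2/2\}$. It is 1-Lipschitz, and $\Gamma(v+p)=p$ whenever $p$ is a subgradient at $v$ [18]. Put
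$$\tilde A=A(I+A)^{-1},\qquad X(w)=\Gamma(w)-\tilde Aw.$$
The field $X$ is 2-Lipschitz, and $\|X\|\le2\sigma\sqrt n$ on $(I+A)S$. After mollifying $\Gamma$, we may assume that it is a smooth gradient and that this bound holds with 3 in place of 2.

Since $\tilde A_i=I-(I+A_i)^{-1}$, we have
$$\operatorname{curl}\tilde A_i=\frac{\operatorname{curl}A_i}{\det(I+A_i)},\qquad 0<\det(I+A_i)\le\frac94.$$
Let $J$ rotate each plane by $\pm\pi/2$. Since $J$ is antisymmetric and $\Gamma$ is a gradient, $\operatorname{div}(J\Gamma)=0$. We can therefore choose the signs so that $JX$ has the constant divergence
$$\Delta=\sum_i|\operatorname{curl}\tilde A_i|.$$
In terms of the original matrices, $\Delta\ge\frac29\sum_i|\operatorname{curl}A_i|/\omega_i$.

Run the flow of $JX$ for time $t=\frac12\ln(a/\sigma)$. By Liouville's formula, it multiplies volumes by $(a/\sigma)^{\Delta/2}$. By Grönwall's inequality, it moves each point of $(I+A)S$ by at most $\frac32\sigma\sqrt n\,e^{2t}=\frac32a\sqrt n$. After applying $(I+A)^{-1}$, the image lies within distance $3a\sqrt n$ of $\Pi$. Hence,
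$$(a/\sigma)^{\Delta/2}\operatorname{vol}S\le e^{9n}\int e^{-\operatorname{dist}(v,\Pi)^2/a^2}dv\le e^{9n}(1+\sqrt\pi)^{2k}\operatorname{vol}\Pi.\qquad∎$$

### C. Upper bound

Consider a code with average error probability at most $1/4$. Set
$$v=\sqrt\varepsilon\,y,\qquad p(m)=\sqrt\varepsilon\,f_R(x(m)),\qquad \Psi(v)=\max_m\big\{\langle v,p(m)\rangle-\tfrac12\|p(m)\|^2\big\}.$$
If $v$ is decoded as $m$, then $p(m)$ is a subgradient of the convex function $\Psi$ at $v$. If the decoder uses a positive multiple of $f_R$, only the coefficient $1/2$ changes, and it plays no role below.

Let $G(u)=u\chi(|u|^2)$ for $u\in\mathbb C$, so that $p(m)=G(\sqrt\varepsilon f_L(x(m)))$. Since $\chi'(\mu)=\mu e^{-j\mu}$, the derivative of $G$ at $|u|^2=\mu$ satisfies
$$\|DG\|\le\omega(\mu):=2(1+\mu^2),$$
$$\operatorname{curl}DG=2(\mu\,\mathrm{Im}\,\chi)'=2\mu\cos\mu-2(1+\mu^2)\sin\mu.$$
Therefore,
$$\frac{|\operatorname{curl}DG|}{\omega(\mu)}\ge|\sin\vartheta(\mu)|,\qquad\vartheta(\mu)=\mu-\arctan\frac{\mu}{1+\mu^2}.\tag{9}$$

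Let $S_m$ be the set of $v$ that are decoded as $m$ and satisfy
$$\|v\|^2\le10n(\nu+1),\qquad\sum_{i:\,|v_i|^2\le2\ell}|p_i(m)-G(v_i)|^2\le n\varepsilon^{3/4}.$$
Suppose that $m$ is sent and $|v_i|^2\le2\ell$. In the notation of Lemma 2, we then have $\sqrt\varepsilon\,s\le\sqrt{2\ell}+2B_*$, and (5) gives
$$|p_i(m)-G(v_i)|\le\omega(\varepsilon s^2)\sqrt\varepsilon\,B_*(1+2\varepsilon s^2).$$
Each position thus contributes at most $\varepsilon\ell^C$ to the mean of the sum, whatever the input.

By (3) and Markov's inequality, $\Pr[v\in S_m\mid m]$ is at least $1/2$ on average over $m$, for small $\varepsilon$. The sets $S_m$ are disjoint, so Lemma 1 yields
$$\operatorname{vol}\bigcup_mS_m\ge\tfrac12M(\pi\varepsilon)^n.\tag{10}$$

Partition the plane into squares of side $a=\varepsilon^{1/4}$. Let $\mu_u$ be the squared modulus of the center of square $u$, and call $u$ *active* if $\mu_u\le\ell$. On an active square, $G$ differs from its linearization at the center by at most $a^2\ell^C\le\varepsilon^{3/8}$. Put $\varphi_u=|\sin\vartheta(\mu_u)|$ for active squares and $\varphi_u=0$ otherwise.

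Fix squares $u_1,\dots,u_n$ and the values of $v$ at the inactive positions. Apply Lemma 5, with $\sigma=\varepsilon^{1/3}$, to $\Psi$ as a function of the remaining coordinates. By (9) and Fubini's theorem, the part of $\bigcup S_m$ in this product of squares has volume at most
$$C^n\prod_ia^2e^{-\ell\varphi_{u_i}/108}.$$
Only sequences with $\sum_i\mu_{u_i}\le Cn$ contribute, where $C$ now depends on $\nu$. Summing over them gives
$$\Big(\operatorname{vol}\bigcup_mS_m\Big)^{1/n}\le C\sum_ua^2e^{-\mu_u-\ell\varphi_u/108}\le C\int_0^\infty e^{-\mu-\ell|\sin\vartheta(\mu)|/108}d\mu+Ce^{-\ell/2}.$$
The last step holds because the exponent varies by $o(1)$ over each active square.

Finally,
$$\vartheta'(\mu)=\frac{4\mu^2+\mu^4}{1+3\mu^2+\mu^4}.$$
On $[0,1]$, this gives $\sin\vartheta\ge\mu^3/5$, so this interval contributes $O(\ell^{-1/3})$ to the integral. On $[1,\infty)$, we have $\vartheta'\ge1$ and $\vartheta\le\mu$, so the contribution is at most $\int_0^\infty e^{-t-\ell|\sin t|/108}dt=O(1/\ell)$. Comparison with (10) gives $M\le2(C\ell^{-1/3}/\varepsilon)^n$. ∎

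## Appendix III: Proof of the Upper Bounds in Theorems 2–4

As in [11], [12], we replace the channel by an auxiliary one on which the code still works. Here, the auxiliary channel comes from convexity. We then bound its mutual information by duality, as in [1]. Throughout, $y'$ denotes the rotated output $ye^{j\psi(|y|)}$.

**Lemma 6.** For each $x$, choose a pair $(y',y'')$ in which $y''$ has the same law as $y'$. Let $W_x$ be the law of $(y'+y'')/2$. Suppose that a finite measure $Q$ and numbers $\lambda'\ge0$ and $d$ satisfy
$$D(W_x\|Q)\le\lambda'(|x|^2+1)+d\qquad\text{for all }x.$$
Then every code with error probability $p_e$ under a convex decoder with rotation $\psi$ satisfies
$$(1-2p_e)\ln M\le n\big(\lambda'(\rho+1)+d+\ln Q(\mathbb C)\big)+\ln2.$$
If $y''=y'$ for all $x$, this holds for every decoder.

*Proof:* Draw the pairs independently across positions. With probability at least $1-2p_e$, both output vectors lie in the correct decision region. Their midpoint then lies there too. Apply Fano's inequality to the memoryless channel $W_x$. Its mutual information is at most the average relative entropy to the product measure $(Q/Q(\mathbb C))^n$. ∎

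We use three couplings. None of the resulting bounds depends on $\psi$.

### A. Identical copies

Let $y''=y'$. For $\lambda>0$, let $Q_1$ have density
$$\frac{e^{-\lambda\varepsilon|y|^2}}{\pi e\sqrt{1+\varepsilon^2|y|^4/3}},$$
so that $Q_1(\mathbb C)=Z(\lambda)/(e\varepsilon)$. By (3) and Jensen's inequality,
$$\mathrm E\ln(1+\varepsilon^2|y|^4/3)\le\ln(1+\mu^2/3)+O(\varepsilon).$$
Lemma 3 therefore gives, uniformly in $\lambda$ and in $r\le\varepsilon^{-1+\delta}$,
$$D(W_x\|Q_1)\le\lambda\varepsilon(r^2+1)+o(1).\tag{11}$$
For larger $r$, Lemma 1 gives (11) with the additional term $\ln(1+r^2)\le C\ell\varepsilon^{2-2\delta}r^2$.

Choose $\delta$ with $2-2\delta>\kappa$, and apply Lemma 6 with $\lambda'=\lambda\varepsilon+C\ell\varepsilon^{2-2\delta}$. Minimizing over $\lambda$ yields
$$\mathcal C(\rho)\le T(\rho)+o(1)\qquad\text{uniformly in }\rho\le\varepsilon^{-\kappa}.\tag{12}$$

### B. Two points on the same arc

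Let $\varepsilon^{-2/3}\le r\le\varepsilon^{-2}$, and let $A$ be the event of Lemma 4. On $A$, obtain $y''$ by keeping $\mathcal G$ and redrawing $g$ independently, conditioned on $|g|\le r$. Outside $A$, let $y''=y'$.

Given $A$ and $\mathcal G$, the midpoint is $R(e^{j\theta_1}+e^{j\theta_2})/2$, where $R\ge r/2$ is fixed. The two phases are independent, with density at most $K_r=1+10/(\varepsilon r)$. The map from the phases to the midpoint is two-to-one almost everywhere, with Jacobian $R^2|\sin(\theta_1-\theta_2)|/4$. The conditional density of the midpoint is thus at most
$$\frac{8K_r^2}{R^2|\sin(\theta_1-\theta_2)|}.$$
Moreover, $\Pr[|\sin(\theta_1-\theta_2)|\le t]\le2\pi K_rt$, so $\mathrm E\ln|\sin(\theta_1-\theta_2)|\ge-\ln K_r-C$. Together with (4), this gives
$$h(W_x)\ge2\ln r-3\ln K_r-C.$$

Let $Q_2$ have density
$$C_2\sum_tK_t^3\,t^{-2}e^{-|y|^2/t^2},$$
where $t$ ranges over the numbers $2^k\varepsilon^{-2/3}\le\varepsilon^{-2}$ with integer $k\ge0$. To bound the relative entropy, keep only the term with $t\le r<2t$. The midpoint has second moment at most $r^2+1\le5t^2$. Hence, for a large enough absolute constant $C_2$,
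$$D(W_x\|Q_2)\le0,\qquad Q_2(\mathbb C)=\pi C_2\sum_tK_t^3=O(1/\varepsilon).\tag{13}$$

### C. Antipodal copies

Let $w$ be the density of $y'$. Set $y''=-y'$ with probability $\min\{1,w(-y')/w(y')\}$, and set $y''=y'$ otherwise. Then $y''$ also has density $w$.

The law $W_x$ consists of an atom at zero and the subdensity $\tilde w(y)=(w(y)-w(-y))_+\le1/\pi$. The mass $\tau$ of $\tilde w$ is the total variation distance between $y'$ and $-y'$. By Lemma 4,
$$\tau\le\min\{1,\ C(1+1/\varepsilon)/r\}.$$

Let $Q_3$ consist of a unit atom at zero and the density $\pi^{-1}(1+|y|^2)^{-2}$, so that $Q_3(\mathbb C)=2$. By Jensen's inequality and (3),
$$D(W_x\|Q_3)\le2\int\tilde w(y)\ln(1+|y|^2)\,dy\le2\tau\ln\Big(1+\frac{r^2+1}{\tau}\Big).\tag{14}$$
The right side increases with $\tau$. For fixed $\varepsilon$, it is therefore bounded in $r$. Using this coupling for every $x$ in Lemma 6, with $\lambda'=0$, proves Theorem 3.

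For $\varepsilon\to0$ and $r\ge\varepsilon^{-2}$, we have $\tau\le Cr^{-1/2}$. In this range, (14) is uniformly $o(1)$.

### D. The upper bound in Theorem 2

Use the first coupling for $r\le\varepsilon^{-2/3}$, the second for $\varepsilon^{-2/3}<r\le\varepsilon^{-2}$, and the third for larger $r$. Take $\lambda=\varepsilon^{1/3}/\ell$ and $Q=Q_1+Q_2+Q_3$.

Since $D(W_x\|Q)\le D(W_x\|Q_i)$ for each $i$, the bounds (11), (13), and (14) give $D(W_x\|Q)\le o(1)$ uniformly in $x$. Furthermore,
$$Q(\mathbb C)=\frac{Z(\lambda)}{e\varepsilon}+O(1/\varepsilon)=(1+o(1))\frac{\ell}{\sqrt3\,e\,\varepsilon}.$$
Lemma 6 and (2) now yield
$$\sup_\rho\mathcal C_{\rm cvx}(\rho)\le\ell+\ln\ell-1-\tfrac12\ln3+o(1)=T(\varepsilon^{-4/3})+o(1).$$
For $\rho\le\varepsilon^{-4/3}$, the required bound follows from (12). ∎

## Appendix IV: Proof of the Lower Bounds in Theorems 2 and 4

To prove uniformity in Theorem 2, it suffices to treat sequences $(\varepsilon,\rho)$ with $\varepsilon\to0$ along which
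$$\nu_\varepsilon=\varepsilon\big(1+\min\{\rho,\varepsilon^{-4/3}\}\big)\to\nu\in[0,\infty].$$
Since $f_L$ is a bijection that preserves modulus, we choose the points $c=f_L(x)$ directly.

### A. The case $\nu=0$

Let $c$ and $c'$ be independent $\mathcal{CN}(0,\rho)$ variables, and let $y$ be the output corresponding to $c$. The generalized mutual information bound [8], [19] states that minimum-distance decoding achieves
$$\mathrm E\ln\frac{e^{-|y-c|^2}}{\mathrm E_{c'}e^{-|y-c'|^2}}=\ln(1+\rho)+1-\mathrm E|y-c|^2.$$
The power constraint is met by reducing the variance arbitrarily little and deleting the words that violate it. By (5), $\mathrm E|y-c|^2=1+O(\nu_\varepsilon)$. Since $T(\rho)\le\ln(1+\rho)$, this settles the case.

### B. A constellation of cells for $\nu>0$

Fix $\delta\in(0,1/100)$. We choose a density $p$ on an interval $[0,\mu_1]$ as follows.

- If $\nu<\infty$, take the $p_\lambda$ of mean $(1-2\delta)\nu$. Condition it on $[0,\mu_1]$, with $\mu_1$ fixed and so large that $F(p)\ge\Phi((1-2\delta)\nu)-\delta$.
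- If $\nu=\infty$, take $p=p^{\mu_1}$ with $\mu_1=\min\{\varepsilon\rho/2,\ \varepsilon^{-1/3+2\delta}\}$. By (2), $F(p)\ge\Phi(\nu_\varepsilon)+\ln(1-6\delta)-o(1)$.

In both cases, $\mathrm E_p\mu\le(1-\delta)\varepsilon\rho$ for small $\varepsilon$. Since $\delta$ is arbitrary, it suffices to achieve the rate $\ell+F(p)-o(1)$.

Let $q(c)=(\varepsilon/\pi)\,p(\varepsilon|c|^2)$. This density has entropy $h(q)=\ell+\ln\pi+h(p)$. It is supported on a disc with radius between $\varepsilon^{-1/2}/C$ and $\varepsilon^{-2/3+\delta}$.

Lay a square grid of side $\varepsilon^{-1/3}$ on the plane, and call the squares inside the disc *tiles*. In the tile with center $c_t$, lay a finer grid of side $\varepsilon^{-1/3+\delta}$, aligned with the eigenvectors of the covariance of $n(c_t)$. Keep the fine squares inside the tile, and shrink each about its center by the factor $1-\varepsilon^{\delta/2}$. We call the resulting squares *cells* and denote their side by $a$. Distinct cells are at distance at least
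$$d_0=\varepsilon^{-1/3+3\delta/2}.$$

Give each cell $u$ a probability $P_u$ proportional to $q(c_t)$, and put $\mu_u=\varepsilon|c_t|^2$, where $c_t$ is the center of its tile. The functions $\ln q$ and $\ln(1+\varepsilon^2|c|^4/3)$ are $O(\ell)$ on the disc and vary by $O(\varepsilon^{1/6})$ within a tile. The cells cover all but $O(\varepsilon^{\delta/2})$ of the mass of $q$. Hence,
$$-\sum_uP_u\ln P_u+2\ln a=h(q)+o(1),\tag{15}$$
$$\sum_uP_u\ln(1+\mu_u^2/3)=\mathrm E_p\ln(1+\mu^2/3)+o(1).\tag{16}$$
Since the tile side is $o(\sqrt\rho)$, we also have $\sum_uP_u\max_{c\in u}|c|^2<\rho$.

For $c$ in the tile centered at $c_t$,
$$|n(c)-n(c_t)|\le2\varepsilon(|c|+|c_t|)\,|c-c_t|\,B_*\le C\varepsilon^\delta B_*.$$
Together with (6), this shows that $y-c-n(c_t)$ is $O(\varepsilon^\delta)$ in $L^2$, uniformly in $c$.

For $i=1,2$, let $s_{u,i}^2$ be $1+\varepsilon^{\delta/2}$ times the variance of $n(c_t)$ along the $i$th axis of cell $u$. These variances are at least $1/8$ by Lemma 2. Thus, for small $\varepsilon$, the supremum over $c\in u$ of the second moment of $y-c$ along that axis is strictly below $s_{u,i}^2$. Lemma 2 also gives
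$$2s_{u,1}s_{u,2}=(1+o(1))\sqrt{1+\mu_u^2/3},\qquad s_{u,1}^2+s_{u,2}^2\le s_0^2:=\varepsilon^{-2/3+4\delta}.\tag{17}$$

### C. The code

We use a separate code for each cell and each axis, so that the Euclidean metric need not weight the different noise variances correctly. This idea is related to Lapidoth's product codes [20] and to refined superposition coding [21]. Fix a small $\varepsilon$ and let $n\to\infty$.

*Outer code.* Consider sequences of $n$ cells in which cell $u$ occurs $n_u=nP_u+O(1)$ times. Let $\beta=5s_0^2/d_0^2=5\varepsilon^\delta$. Choose a maximal set of such sequences with pairwise Hamming distances at least $\beta n$. The number of cells is polynomial in $1/\varepsilon$, so a Hamming ball of radius $\beta n$ has at most $e^{Cn\beta\ell}$ elements. The outer rate is therefore at least $-\sum_uP_u\ln P_u-o(1)$.

*Inner codes.* For each $(u,i)$, independently draw $\lfloor e^{n_uR_{u,i}}\rfloor$ words uniformly from $[0,a]^{n_u}$, where
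$$R_{u,i}=\ln\frac{a}{\sqrt{2\pi e}\,s_{u,i}}-\varepsilon>0.$$
A message selects one outer word and one word from each inner code. At the $k$th occurrence of cell $u$, the point $c$ has cell coordinates given by the $k$th entries of the words selected for $(u,1)$ and $(u,2)$. Every codeword meets the power constraint for large $n$.

*Error probability.* For fixed $\varepsilon$, the noise has uniformly bounded fourth moments. By Chebyshev's inequality, with probability tending to one, the part of $y-c$ associated with each $(u,i)$ has norm at most $s_{u,i}\sqrt{n_u}$. On this event, $\|y-c\|\le s_0\sqrt n$.

A codeword with a different outer word is at distance at least $d_0\sqrt{\beta n}>2s_0\sqrt n$ from $c$. It is therefore farther from $y$ than $c$ is.

Among codewords with the correct outer word, the squared distance to $y$ is a sum of separate terms, one for each $(u,i)$. An error thus requires an incorrect inner word within distance $s_{u,i}\sqrt{n_u}$ of the corresponding received coordinates. Each incorrect inner word is independent of $y$, so it falls in this ball with probability at most $(2\pi es_{u,i}^2/a^2)^{n_u/2}$. The union bound gives $2\sum_ue^{-\varepsilon n_u}\to0$. Hence, some choice of inner codes has vanishing error probability.

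By (15)–(17), the total rate is at least
$$h(q)-\ln(\pi e)-\tfrac12\mathrm E_p\ln(1+\mu^2/3)-o(1)=\ell+F(p)-o(1).$$
This completes the proof of Theorem 2. ∎

### D. The lower bound in Theorem 4

For $\rho\le\varepsilon^{-4/3}$, use $\mathcal C\ge\mathcal C_L$ and Theorem 2.

For $\varepsilon^{-4/3}<\rho\le\varepsilon^{-\kappa}$, let $x$ be circularly symmetric, with $\varepsilon|x|^2$ distributed according to $p^{\varepsilon\rho}$. Then $y$ has the same law as $x+B(1)$, because both are circularly symmetric and have the same modulus. Thus,
$$h(y)\ge h(x)=\ell+\ln\pi+h(p^{\varepsilon\rho}).$$
Lemma 3 and (2) give
$$\mathcal C(\rho)\ge h(y)-h(y\mid x)\ge\ell+F(p^{\varepsilon\rho})-o(1)=T(\rho)-o(1).$$
Together with (12), this proves the first assertion. The other two follow from Theorem 2 and (2), since $T(\varepsilon^{-\kappa})-T(\varepsilon^{-4/3})\to\ln(3\kappa-3)$. ∎
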